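# On Over-Determined LASSO Designs Whose Paths Are Monotone Under Every Reweighting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diagonal dominance of the inverse Gram matrix guarantees that the homotopy algorithm for the LASSO never removes a variable, and so behaves like least angle regression (LARS). Repeating one observation can destroy this guarantee. We determine all designs of full column rank for which it survives every positive reweighting of the observations, the scale of the columns being fixed. These are also exactly the designs whose ℓ₁ path is monotone for all differentiable strictly convex losses, and exactly those on whose rows no data set makes an ℓ₁-penalized logistic coefficient change sign. Without an intercept, they are laminar set systems tied together by two kinds of sign matrices, and n columns allow at most ⌊7n/3⌋ row directions. With an intercept and n ≥ 2, they are systems of step functions with at most two modified ends, and have at most n + 5 distinct rows. The bounds are attained for n ≥ 2 and n ≥ 4, respectively. For n ≥ 3 binary features with an intercept, only nested step functions qualify. For the squared loss, this remains true if the columns are standardized after each reweighting.**

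***Index Terms*—LASSO, homotopy, LARS, diagonally dominant, positive cone condition, logistic regression, laminar family.**

## I. Introduction

Given a design $A\in\mathbb R^{m\times n}$ with rows $x_1^T,\dots,x_m^T$ and convex losses $\ell_1,\dots,\ell_m$, consider the problem

$$\min_{\beta,\,u}\ \sum_{i=1}^m \ell_i(\beta+x_i^Tu)+\lambda\|u\|_1. \tag{1}$$

The intercept $\beta$ is either absent or free. We put $B=A$ in the first case and $B=[\mathbf 1,A]$ in the second, and we assume throughout that $B$ has full column rank. The choice $\ell_i(t)=\frac12(y_i-t)^2$ gives the LASSO [1].

The solution path $u^*(\lambda)$ is *monotone* if, for $0<\lambda<\tilde\lambda$, each $u_j^*(\tilde\lambda)$ lies between $0$ and $u_j^*(\lambda)$. Along a monotone LASSO path, the homotopy algorithm [2] only inserts indices into the active set, as LARS [3] does.

For the squared loss and a fixed design, monotonicity is well understood. Efron *et al.* [3] introduced the positive cone condition (PCC), and Hastie *et al.* [4] noted that its non-strict form is necessary and sufficient. The diagonally dominant condition (DDC) on $(A^TA)^{-1}$ appears in [5] and in [6], where it yields the slope bound behind the strong screening rules. Duan *et al.* [7] proved that the PCC is the strict form of the DDC. They also showed that, for $n>2$ unit columns, mutual coherence at most $1/(2n-3)$ implies the DDC.

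All these conditions depend on how often each row is observed. For example,

$$A=\frac1{\sqrt5}\begin{bmatrix}2&1\\1&-2\end{bmatrix},\quad W=\begin{bmatrix}7&0\\0&1\end{bmatrix}\quad\text{give}\quad (A^TWA)^{-1}=\frac1{35}\begin{bmatrix}11&-12\\-12&29\end{bmatrix}.$$

So a design of zero coherence loses the DDC when its first row is observed seven times. Weights arise from replication, from resampling, and from the curvature of a non-quadratic loss. For such losses, monotonicity is the hypothesis under which boosting follows the ℓ₁ path [8], and the strong rules are used without a guarantee [6]. We therefore ask: *which designs satisfy the DDC for all weights?*

Two families of examples can be read from earlier work. Step functions give the one-dimensional fused lasso, in which fused groups never split as $\lambda$ grows [9], [6]; see [4] for standardized steps and [10] for other convex losses. If the rows are the indicators of a laminar family containing all singletons, then $A^TWA$ is strictly ultrametric and its inverse is diagonally dominant [11], [12]. Laminar convex functions play a related role in discrete convex analysis [13]. We know of no converse to these results. We give the complete list of designs, which contains further signed families.

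Section II reduces the question to a rank condition and shows that the answer does not depend on the loss. Sections III and IV classify the designs without and with an intercept. Section V treats the PCC and standardized columns, and Section VI concludes.

## II. The Reweighted Diagonally Dominant Condition

*Definition 1 (Notations):* $W=\mathrm{diag}(w_1,\dots,w_m)$ always has a positive diagonal, and $H(W)$ is the lower right $n\times n$ block of $(B^TWB)^{-1}$. A symmetric matrix $H$ is diagonally dominant (DD) if $h_{jj}\ge\sum_{l\ne j}|h_{jl}|$ for all $j$, and strictly DD if all these inequalities are strict. $M_I$ consists of the rows of $M$ indexed by $I$, and $\mathbf 1_T$ is the indicator vector of $T$. The *roots* are the vectors $\pm e_j$ and $\pm e_j\pm e_l$ with $j\neq l$.

*The Reweighted Diagonally Dominant Condition (RDDC):* $A$ obeys the RDDC, without or with intercept, if the corresponding $H(W)$ is DD for every $W$.

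*Definition 2:* Two nonzero columns of a matrix $M$ belong to the same *class* if they are equal up to sign. Let $\nu(M)$ be the number of classes, so that $\operatorname{rank}M\le\nu(M)$. We call $M$ *tight* if $\operatorname{rank}M=\nu(M)$.

If $M$ has $n$ columns, the roots in $\ker M$ span a space of dimension $n-\nu(M)$. Hence $M$ is tight if and only if $\ker M$ is spanned by roots. Deleting columns preserves tightness.

*Definition 3:* A *two-label loss* is a pair $\ell_+,\ell_-$ of nonnegative $C^2$ functions with positive second derivatives and $\ell_+'(0)<0<\ell_-'(0)$. A *data set on $A$* is an instance of (1) with $\ell_i=N_i^+\ell_++N_i^-\ell_-$, where the $N_i^\pm$ are positive integers.

Examples are the squared loss $(t\mp1)^2$, the logistic loss $\log(1+e^{\mp t})$, and the exponential loss $e^{\mp t}$. For a data set, the objective is coercive and strictly convex, so its path is unique and continuous. A coefficient that changes sign must therefore leave the active set on the way.

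*Theorem 1:* Let $B$ have full column rank, and fix any two-label loss. The following are equivalent.

(a) $A$ obeys the RDDC.

(b) For every nonempty $I$, the matrix $A_I$ is tight. With an intercept, the columns of $A_I$ are centered first.

(c) For all differentiable strictly convex $\ell_1,\dots,\ell_m$, the path is monotone and obeys the slope bound

$$\|c(\tilde\lambda)-c(\lambda)\|_\infty\le|\tilde\lambda-\lambda|, \tag{2}$$

wherever (1) has a minimizer. Here $c(\lambda)$ is minus the gradient in $u$ of the total loss at the minimizer.

(d) On no data set on $A$ does a coefficient $u_j^*(\lambda)$ take both signs.

*Proof:* We prove (a) ⇔ (b) here and the rest in the Appendix. Let $K_I$ be the projection of $\ker B_I$ on the last $n$ coordinates. It is the kernel of the matrix in (b), so (b) says that every $K_I$ is spanned by roots.

The symmetric DD matrices are exactly the nonnegative combinations of the matrices $vv^T$, with $v$ a root [14]. Indeed, such combinations are DD. Conversely, subtracting $|h_{jl}|vv^T$ with $v=e_j+\operatorname{sign}(h_{jl})e_l$, for all $j<l$, leaves a nonnegative diagonal matrix. In particular, the range of a symmetric DD matrix is spanned by roots.

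- (a) ⇒ (b)

  Give weight $1+N$ to the rows in $I$ and weight $1$ to the others. Put $G=B^TB$ and $C=G^{-1/2}B_I^TB_IG^{-1/2}$. As $N\to\infty$,
  $$(B^TWB)^{-1}=G^{-1/2}(\mathrm{Id}+NC)^{-1}G^{-1/2}\longrightarrow UU^T,$$
  where $U=G^{-1/2}\Pi$ and $\Pi$ is the orthogonal projector on $\ker C$. The range of $U$ is $\ker B_I$, so the limit of $H(W)$ has range $K_I$. This limit is DD, hence $K_I$ is spanned by roots.

- (b) ⇒ (a)

  We use a determinantal expansion familiar from weighted least squares [15]. Let $B$ have $p$ columns. For $|I|=p-1$, define $\xi_I\in\mathbb R^p$ by letting $\xi_I^Tz$ be the determinant of $B_I$ with the row $z^T$ appended. With $G=B^TWB$ and $w_I=\prod_{i\in I}w_i$, the Cauchy–Binet formula gives
  $$\det(G)\,z^TG^{-1}z=\det(G+zz^T)-\det G=\sum_{|I|=p-1}w_I(\xi_I^Tz)^2.$$
  Writing $v_I$ for the last $n$ entries of $\xi_I$, we obtain
  $$H(W)=\frac1{\det G}\sum_{|I|=p-1}w_I\,v_Iv_I^T. \tag{3}$$
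  If $\xi_I\ne0$, it spans $\ker B_I$, so $v_I$ spans $K_I$. By (b), every $v_I$ is a multiple of a root. Hence $H(W)$ is DD. ∎

By (2), the inequality $|c_j(\tilde\lambda)|<2\lambda-\tilde\lambda$ with $\lambda<\tilde\lambda$ implies $u_j^*(\lambda)=0$. Under the RDDC, the sequential strong rule of [6] is therefore never wrong, in particular for logistic regression.

## III. The Designs Without Intercept

Both classifications are built from the same sign matrices.

*Definition 4:* A *core* is one of the matrices $S_k$ ($k\ge1$) or $F$. Here $S_k$ is the $k\times k$ matrix with entries $+1$ on and below the diagonal and $-1$ above it, and $F$ is the matrix of the $2\times2$ factorial design:

$$S_3=\begin{bmatrix}1&-1&-1\\1&1&-1\\1&1&1\end{bmatrix},\qquad F=\begin{bmatrix}1&1&1\\1&1&-1\\1&-1&1\\1&-1&-1\end{bmatrix}.$$

A family of sets is *laminar* if any two members are nested or disjoint.

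*Definition 5:* Partition the column indices into nonempty *cells*, and partition the cells into *blocks*. Assign to each block $(V_1,\dots,V_k)$ a core $\Gamma$ with $k$ columns, and call the vectors $\sum_j\Gamma_{ij}\mathbf 1_{V_j}$ its *core rows*. Choose a laminar family $\mathcal L$ of nonempty sets, each contained in a cell. A matrix is a *signed laminar design* if, for some such choices and after changing the signs of some columns, each of its rows is a multiple of a core row or of some $\mathbf 1_T$ with $T\in\mathcal L$.

*Theorem 2:* For $A$ of full column rank, the following are equivalent.

(i) $A$ obeys the RDDC without intercept.

(ii) $A_I$ is tight whenever $1\le |I|\le3$.

(iii) $A$ is a signed laminar design.

Such a design has at most $\lfloor7n/3\rfloor$ pairwise non-proportional nonzero rows. This bound is attained for every $n\ge2$.

*Proof:* Theorem 1 gives (i) ⇒ (ii). Rescaling a row, or deleting a zero or repeated row, changes neither rank nor $\nu$. So we may assume that the rows are nonzero and pairwise non-proportional.

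- (ii) ⇒ (iii)

  Tightness of a single row means that its nonzero entries have equal modulus. We scale them to $\pm1$.

  Two rows have rank two. Hence exactly two of the column types $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$ occur in them, up to sign. Their supports are therefore disjoint, equal, or strictly nested. In the last case, the rows agree up to a global sign on the smaller support. Thus the supports form a laminar family. Since $A$ has no zero column, the maximal supports partition the columns.

  Let $V$ be a maximal support. The rows with support exactly $V$ form a $\pm1$ matrix on $V$. Change the signs of these rows so that one column becomes $\mathbf 1$, and take the column classes of this matrix as cells. Keeping one column per class gives a matrix to which Lemma 1 in the Appendix applies. After sign changes of columns, these rows are therefore the core rows of a block.

  Now let a row have support $T\subsetneq V$. Every core row of the block agrees with it on $T$, up to a global sign. So the core rows have rank one on $T$, which forces $T$ to lie in one cell. Core rows are constant on cells, hence the row is $\pm\mathbf 1_T$.

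- (iii) ⇒ (i)

  We check Theorem 1(b) for an arbitrary selection of rows. Start with the selected core rows. They form a tight matrix by Lemma 2 in the Appendix, since rank and $\nu$ add over blocks.

  Append the selected rows $\mathbf 1_T$ in order of decreasing $|T|$. Just before $\mathbf 1_T$ is appended, the columns indexed by $T$ are identical. If they form a whole class, $\nu$ does not change and the matrix stays tight.

  Otherwise $\nu$ increases by one. Take $j\in T$. The old kernel contains either $e_j$, if column $j$ was zero, or a root $e_j\pm e_l$ with $l\notin T$. This root is not orthogonal to $\mathbf 1_T$, so the rank also increases by one.

For the bound, suppose there are $r$ cells. A laminar family of nonempty subsets of a cell $V$ has at most $2|V|-1$ members, so $|\mathcal L|\le2n-r$. The number of core rows is $r$ plus the number of blocks with core $F$, and there are at most $\lfloor n/3\rfloor$ such blocks. The total is at most $2n+\lfloor n/3\rfloor=\lfloor7n/3\rfloor$.

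For $n\ge3$, equality is reached by covering the columns with $\lfloor n/3\rfloor$ blocks with core $F$ and taking a maximal laminar family in each cell. For $n=2$, take the rows of $S_2$ together with $e_1^T$ and $e_2^T$. ∎

In particular, a nonnegative design of full column rank obeys the RDDC without intercept exactly when each row is constant on its support and the supports are laminar. This is a converse to the ultrametric results of [11], [12].

## IV. The Designs With Intercept

An intercept leaves far fewer designs, because the laminar branching disappears.

*Definition 6:* Partition the row indices into nonempty *groups* $R_0,\dots,R_q$ ($q\ge0$), all of which are singletons except possibly $R_0$ and $R_q$. A group with more than one row is a *cap*. Form a matrix from the following columns:

- the *steps* $\mathbf 1_{R_t\cup\dots\cup R_q}$, $t=1,\dots,q$, except that a step which separates a cap from all the other rows may be omitted;
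- for each cap, the nonconstant columns of a core with as many rows as the cap, placed on the cap and extended by zeros.

A *capped chain* is a matrix obtained from this one by permuting columns, changing their signs, adding constants to them, and multiplying the whole matrix by a positive number.

For example, the nine rows $(\pm1,\pm1,0,0)$, $(0,0,0,0)$, $(0,0,\pm1,\pm1)$ form a capped chain with two caps $F$ and both steps omitted. Repeated rows do not affect the RDDC, so we may assume that the rows are distinct.

*Theorem 3:* Let $n\ge2$, let $[\mathbf 1,A]$ have full column rank, and let the rows of $A$ be distinct. The following are equivalent.

(i) $A$ obeys the RDDC with intercept.

(ii) The centered matrix $A_I$ is tight whenever $1\le|I|\le4$.

(iii) $A$ is a capped chain.

Such a design has $m\le n+5$. This bound is attained for every $n\ge4$.

*Proof:* Theorem 1 gives (i) ⇒ (ii).

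- (ii) ⇒ (iii)

  We view the rows as points of $\mathbb R^n$ with the $\ell_\infty$ distance. Tightness on two rows means that
  $$\text{two rows at distance }t\text{ differ by }0\text{ or }\pm t\text{ in each column.} \tag{4}$$

  *Step 1: any three rows have distances $(t,t,t)$ or $(t,t,2t)$ for some $t>0$.* If three or four rows span an affine plane, their centered columns form two classes. One column from each class gives coordinates in that plane, and these preserve the distances. By (4), every line through two of the points is horizontal, vertical or diagonal.

  A nondegenerate triangle uses three of these four directions. Two axes and a diagonal give $(t,t,t)$. Two diagonals and an axis give $(t,t,2t)$.

  If three rows are collinear, there is a fourth row off their line, because $n\ge2$. The lines joining it to the three rows use the three remaining directions. Place the fourth row at the origin. Up to scaling and the symmetries of the square, the three points are then $(-1,1),(0,1),(1,1)$ or $(2,0),(1,1),(0,2)$. Both triples have distances $(1,1,2)$.

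  *Step 2: the groups.* Scale $A$ so that the smallest distance is $1$. A triple containing a pair at distance $1$ has distances $(1,1,1)$ or $(1,1,2)$. Hence every row has a neighbor at distance $1$, and consequently all distances are $1$ or $2$. Since $(2,2,1)$ is excluded, being at distance $0$ or $2$ is an equivalence relation. Its equivalence classes are our groups, and there are at least two of them.

  Suppose that a column is not constant on a group $R$. By (4), it takes exactly two values on $R$, which we shift to $\pm1$. Its entries outside $R$ are within $1$ of both values, so they vanish. We call it a *cap column* of $R$. Every group with more than one row has a cap column, because the rows are distinct.

  Every other column is constant on each group. By (4), it takes the values $0$ and $1$ after a shift.

  *Step 3: the order of the groups.* Choose one row in each group. On the chosen rows, every column takes exactly two values, so it splits them into two parts. A cap column splits its own group from all the others.

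  Form a $\pm1$ matrix from the column $\mathbf 1$ and one column for each distinct split. Its rows are distinct. On any three rows, the centered columns of $A$ form at most two classes, so at most two nontrivial splits occur. Lemma 1 therefore applies.

  If the core is $F$, no split isolates one group, so there are no cap columns. Then $A$ has four rows and two columns, and it is the capped chain with $q=0$ and core $F$.

  If the core is $S_{q+1}$, the groups can be ordered as $R_0,\dots,R_q$ so that the splits are exactly those of the $q$ steps. Only $R_0$ and $R_q$ are isolated by a split, so only they can be caps. Each $0/1$ column is a step or its complement, and no step occurs twice because $[\mathbf 1,A]$ has full column rank. If a step does not occur, its split comes from a cap column, so it separates a cap from all the other rows.

  *Step 4: the caps.* On a cap $R$, only the cap columns of $R$ vary, so they distinguish its rows. They are distinct up to sign, again by the rank assumption. As in Step 3, Lemma 1 applies to these columns restricted to $R$, together with $\mathbf 1$. They are thus the nonconstant columns of a core, up to order and sign.

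- (iii) ⇒ (i)

  The operations in Definition 6 preserve the tightness of centered submatrices, and so does deleting columns. We may therefore take the matrix as first constructed, with all its steps.

  Fix a nonempty $I$, and let $D_0,\dots,D_r$ be its nonempty intersections with the groups, in order. On $I$, each step is constant or equals one of the vectors $f_t=\mathbf 1_{D_t\cup\dots\cup D_r}$, $1\le t\le r$.

  The columns of a cap that misses $I$ vanish on $I$. If a cap meets $I$, it does so in $D=D_0$ or $D=D_r$. A column of this cap that is constant on $D$ equals $\pm\mathbf 1_D$ on $I$. Up to sign and an additive constant, this is $0$, $f_1$ or $f_r$.

  From the remaining columns of the cap, keep one per class on $D$. By Lemma 2, the kept columns and $\mathbf 1_D$ are linearly independent. Since the $D_t$ are disjoint, all the kept columns together with $\mathbf 1_{D_0},\dots,\mathbf 1_{D_r}$ are independent. So the kept columns and $f_1,\dots,f_r$ remain independent after centering. They represent every class of the centered $A_I$, which is therefore tight. Theorem 1 gives (i).

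Finally, $m-(n+1)$ equals the number of omitted steps plus the number of caps with core $F$, so it is at most $4$. For $n\ge4$, equality holds with $q=n-2$, two caps $F$ and two omitted steps. ∎

Parts (ii) of Theorems 2 and 3 test the RDDC in polynomial time. They also locate any failure. By the proof of (a) ⇒ (b) in Theorem 1, there are then at most three rows, or four with an intercept, whose sufficiently frequent repetition violates the DDC.

## V. The Connections With the Positive Cone Condition and Standardization

The PCC is equivalent to strict diagonal dominance of the inverse Gram matrix ([7], Theorem 3). Under the RDDC, strictness does not depend on the weights.

*Corollary 1:* Let $A$ have full column rank. Then $W^{1/2}A$ obeys the PCC for every $W$ if and only if $A$ is a signed laminar design that obeys the PCC.

*Proof:* Necessity follows from Theorem 2. For sufficiency, collect the terms of (3) by roots. Let $\alpha_j$ and $\alpha_{jl}^\pm$ be the coefficients belonging to $e_j$ and $e_j\pm e_l$. Each is either zero for all $W$ or positive for all $W$. Since

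$$h_{jj}-\sum_{l\ne j}|h_{jl}|=\alpha_j+2\sum_{l\ne j}\min(\alpha_{jl}^+,\alpha_{jl}^-),$$

strict dominance for one $W$ implies it for every $W$. ∎

So far the scale of the columns has been fixed. LARS is often run after centering and normalizing the columns of the current sample, and the DDC then concerns the inverse of the weighted correlation matrix. Hastie *et al.* [4] showed that step functions have monotone paths in that setting. Among designs with at least three binary features, no others have this property for all weights.

*Corollary 2:* Let $A\in\{0,1\}^{m\times n}$ with $n\ge3$, and let $[\mathbf 1,A]$ have full column rank. The following are equivalent.

(i) $A$ obeys the RDDC with intercept.

(ii) For every $W$, the weighted correlation matrix of the columns has a DD inverse.

(iii) After replacing some columns $a_j$ by $\mathbf 1-a_j$, the column supports are totally ordered by inclusion.

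*Proof:*

- (i) ⇒ (iii)

  Apply Theorem 3 to the distinct rows, which are all at the same distance from one another. A capped chain with a cap and $q\ge1$ has two different distances. So either there is no cap, or $q=0$. In the second case $n\ge3$ excludes $F$, and the nonconstant columns of $S_k$ are steps up to shift and scale.

- (iii) ⇒ (ii)

  This is the implication from [4], and we include a proof. Let $\pi_1<\dots<\pi_n$ be the fractions of the total weight carried by the supports, and put $\tau_j=\frac12\log\frac{\pi_j}{1-\pi_j}$. The correlations are $e^{-|\tau_j-\tau_l|}$, which are those of a Gaussian Markov chain. The regression of standardized column $j$ on the others thus involves only its neighbors.

  Let $\rho,\sigma\in[0,1)$ be its correlations with them, with $0$ for a missing neighbor. The two regression coefficients are $\rho(1-\sigma^2)/(1-\rho^2\sigma^2)$ and $\sigma(1-\rho^2)/(1-\rho^2\sigma^2)$. They are nonnegative, with sum $(\rho+\sigma)/(1+\rho\sigma)<1$. In terms of the inverse correlation matrix, the regression coefficients are $-h_{jl}/h_{jj}$, so that matrix is DD.

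- (ii) ⇒ (i)

  Suppose that some centered $A_I$ is not tight. Among representatives of its classes, choose a minimal dependent set $J$. Two nonconstant binary columns that are proportional after centering belong to the same class, so $|J|\ge3$.

  Give weight $1$ to $I$ and weight $\varepsilon$ to the other rows, and let $C_\varepsilon$ be the correlation matrix of the columns in $J$. If a positive definite matrix has a DD inverse, so do its principal submatrices ([7], Lemma 3). Hence the adjugate of $C_\varepsilon$ is DD.

  As $\varepsilon\to0$, $C_\varepsilon$ tends to the correlation matrix on $I$. The kernel of that matrix is spanned by one vector $v$ with no zero entry. The limiting adjugate is a positive multiple of $vv^T$ and is DD. So $v$ is a multiple of a root, contradicting $|J|\ge3$. ∎

For example, the usual dummy coding of a factor with at least four levels, with a baseline level and an intercept, violates (iii). By Theorem 1, some data set on it makes a logistic coefficient change sign.

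## VI. Conclusion

We classified the over-determined designs whose LASSO paths stay monotone under every reweighting of the observations. They are the signed laminar designs without an intercept and, for $n\ge2$, the capped chains with one. On these designs, monotonicity and the slope bound hold for all differentiable strictly convex losses. On every other design of full column rank, a sign change occurs for some data set with binary labels.

The classification allows arbitrary weights, so a design outside the list may still have monotone paths for a particular sample. We have not classified the designs for weights of bounded ratio, or for non-binary columns that are standardized after reweighting.

## Appendix

We prove the two lemmas on cores and then complete the proof of Theorem 1. Lemma 1 is a version, for sign vectors, of Menger's theorem that a metric space whose triples all embed in a line is either a subset of a line or an exceptional four-point space [16]. We give a direct proof.

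*Lemma 1:* Let $M$ be a $\pm1$ matrix with first column $\mathbf 1$, distinct rows, and columns distinct up to sign. Suppose that $\nu(M_I)\le3$ whenever $|I|=3$. Then $M$ becomes a core after permuting its rows, and permuting and changing the signs of its other columns.

*Proof:* Each nonconstant column splits the rows into two nonempty *sides*. The hypothesis says that

$$\text{no three rows are each separated from the other two by a column.} \tag{5}$$

Suppose first that two columns $f,g$ take all four sign patterns. Choose one row with each pattern, and arrange the four in a cycle in which neighbors differ in only one of $f,g$. In three consecutive rows, $f$ and $g$ isolate the two outer ones. By (5), the value of any column $h$ at a chosen row must equal its value at one of the two neighbors. So on the chosen rows, $h$ is one of $\pm\mathbf 1,\pm f,\pm g$.

Any two of these six vectors differ in at least two places. Replacing one chosen row by another with the same pattern therefore does not change which of them $h$ equals. Hence $h\in\{\pm\mathbf 1,\pm f,\pm g\}$ on all rows. As the rows are distinct, $M$ is $F$.

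Suppose now that any two splits have a pair of disjoint sides. If there is no split, $M=S_1$. Otherwise, take an inclusion-minimal side $T_0$ and a row $o\in T_0$. For each split, let $T$ be the side containing $o$. Minimality excludes $T\subsetneq T_0$ and $T^c\subseteq T_0$, so $T_0\subseteq T$.

If two such sides $T,T'$ were incomparable, we could pick $a\in T\setminus T'$ and $b\in T'\setminus T$. The splits of $T_0,T',T$ would then isolate $o,a,b$, respectively, contrary to (5). So these sides form a chain. Since the rows are distinct, the chain starts at $\{o\}$, grows by one row at a time, and ends with all rows but one. Thus $M$ is some $S_k$. ∎

*Lemma 2:* Every row submatrix of a core is tight.

*Proof:* Consecutive rows of $S_k$ differ by $2e_2,\dots,2e_k$, and the first and last rows sum to $2e_1$. So $S_k$ is invertible and any $r$ rows have rank $r$. On these rows, each column consists of minus signs followed by plus signs. There are $r+1$ such patterns, two of which are opposite, so $\nu\le r$.

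Any $r\ge1$ rows of $F$ have rank $\min(r,3)$, and $\nu\le\min(2^{r-1},3)=\min(r,3)$. ∎

*End of the proof of Theorem 1:* We write $\theta=(\beta,u)$. Without an intercept, the first entry of every such pair is dropped. The implication (c) ⇒ (d) is immediate.

- (a) ⇒ (c)

  Let $\theta,\tilde\theta$ be the minimizers at $\lambda<\tilde\lambda$. Put $t=B\theta$, $\tilde t=B\tilde\theta$, $c=c(\lambda)$, $\tilde c=c(\tilde\lambda)$, $d=\tilde c-c$ and $\delta=\tilde\lambda-\lambda$. By strict convexity, there are $w_i>0$ with
  $$\ell_i'(t_i)-\ell_i'(\tilde t_i)=w_i(t_i-\tilde t_i).$$
  The derivative in $\beta$ vanishes at both minimizers, so $B^TWB(\theta-\tilde\theta)=(0,d)$. Hence $u-\tilde u=Hd$, where $H=H(W)$ is positive definite and DD. Optimality also gives $c\in\lambda\,\partial\|u\|_1$ and $\tilde c\in\tilde\lambda\,\partial\|\tilde u\|_1$.

  If $d_j>\delta$, then $c_j<\lambda$ and $\tilde c_j>-\tilde\lambda$. So $u_j\le0\le\tilde u_j$, and $(Hd)_j\le0$. In the same way, $d_j<-\delta$ implies $(Hd)_j\ge0$. Write $d=\bar d+z$, where $\bar d$ is $d$ clipped entrywise to $[-\delta,\delta]$. We have shown that $z^THd\le0$.

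  If $z_j\ne0$, then $\bar d_j=\delta\operatorname{sign}(z_j)$, and diagonal dominance gives $z_j(H\bar d)_j\ge0$. Therefore
  $$z^THz=z^THd-z^TH\bar d\le0.$$
  So $z=0$, which is (2).

  If $\tilde u_j>0$, then $d_j=\tilde\lambda-c_j\ge\delta$, so $d_j=\|d\|_\infty$. Diagonal dominance gives $u_j-\tilde u_j=(Hd)_j\ge0$. The case $\tilde u_j<0$ is symmetric, so the path is monotone.

- (d) ⇒ (a)

  Suppose that $H=H(W)$ is not DD. This condition is open and invariant under scaling of $W$, so we may take integer weights. There are $j$ and $s\in\{\pm1\}^n$ with $s_j=1$ and $(Hs)_j<0$. Choose $\tilde u$ with sign vector $s$ and $\tilde u_j<-(Hs)_j$. Put
  $$\tilde\theta=(0,\tilde u),\qquad\theta^\circ=\tilde\theta+(B^TWB)^{-1}(0,s),\qquad y=B\theta^\circ,$$
  $$Q_\lambda(\theta)=\tfrac12\|W^{1/2}(y-B\theta)\|^2+\lambda\|u\|_1.$$
  Since $B^TW(y-B\tilde\theta)=(0,s)$, the point $\tilde\theta$ minimizes $Q_1$, and its coefficient $j$ is positive. The minimizer of $Q_0$ is $\theta^\circ$, whose coefficient $j$ is $\tilde u_j+(Hs)_j<0$. By continuity, this coefficient is also negative at some $\lambda_0>0$.

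  We now transfer this sign change to the given two-label loss. Put $L_\pi=\pi\ell_++(1-\pi)\ell_-$. The map $\pi\mapsto L_\pi'(0)$ is affine and nonconstant, and it vanishes at some $\pi_0\in(0,1)$. Let $\gamma=L_{\pi_0}''(0)>0$. For large integers $k$, choose rationals $\pi_{ik}\in(0,1)$ with $kL_{\pi_{ik}}'(0)\to-\gamma y_i$. Then $\pi_{ik}\to\pi_0$.

  Let $N_k$ be a common denominator of $\pi_{1k},\dots,\pi_{mk}$. The losses $\ell_i=N_kw_iL_{\pi_{ik}}$ define a data set on $A$. Let $E_{k,\lambda}$ be its objective with penalty parameter $\lambda\gamma N_k/k$. By Taylor's formula, for every $\theta$,
  $$\frac{k^2}{\gamma N_k}\big(E_{k,\lambda}(\theta/k)-E_{k,\lambda}(0)\big)\longrightarrow Q_\lambda(\theta)-Q_\lambda(0).$$

  Pointwise convergence of finite convex functions is uniform on compact sets ([17], Theorem 10.8). The limit has a unique minimizer. Comparing the values at this minimizer with those on a small sphere around it shows, by convexity, that the minimizers of the left side converge to it. Applying this at $\lambda=1$ and $\lambda=\lambda_0$, we see that for large $k$, coefficient $j$ takes both signs on the path of one data set. ∎

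## References

[1] R. Tibshirani, "Regression shrinkage and selection via the Lasso," *J. R. Statist. Soc. B*, vol. 58, no. 1, pp. 267–288, 1996.

[2] M. R. Osborne, B. Presnell, and B. A. Turlach, "A new approach to variable selection in least squares problems," *IMA J. Numer. Anal.*, vol. 20, no. 3, pp. 389–403, 2000.

[3] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani, "Least angle regression," *Ann. Statist.*, vol. 32, no. 2, pp. 407–499, 2004.

[4] T. Hastie, J. Taylor, R. Tibshirani, and G. Walther, "Forward stagewise regression and the monotone lasso," *Electron. J. Statist.*, vol. 1, pp. 1–29, 2007.

[5] N. Meinshausen, G. Rocha, and B. Yu, "Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig," *Ann. Statist.*, vol. 35, no. 6, pp. 2373–2384, 2007.

[6] R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor, and R. J. Tibshirani, "Strong rules for discarding predictors in lasso-type problems," *J. R. Statist. Soc. B*, vol. 74, pp. 245–266, 2012.

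[7] J. Duan, C. Soussen, D. Brie, J. Idier, and Y.-P. Wang, "On LARS/homotopy equivalence conditions for over-determined LASSO," *IEEE Signal Process. Lett.*, vol. 19, 2012, doi: 10.1109/LSP.2012.2221712.

[8] S. Rosset, J. Zhu, and T. Hastie, "Boosting as a regularized path to a maximum margin classifier," *J. Mach. Learn. Res.*, vol. 5, pp. 941–973, 2004.

[9] J. Friedman, T. Hastie, H. Höfling, and R. Tibshirani, "Pathwise coordinate optimization," *Ann. Appl. Statist.*, vol. 1, no. 2, pp. 302–332, 2007.

[10] T. Nitayanont, C. Lu, and D. S. Hochbaum, "Path of solutions for fused lasso problems," in *Proc. ICPRAM*, 2024.

[11] S. Martínez, G. Michon, and J. San Martín, "Inverse of strictly ultrametric matrices are of Stieltjes type," *SIAM J. Matrix Anal. Appl.*, vol. 15, no. 1, pp. 98–106, 1994.

[12] R. Nabben and R. S. Varga, "A linear algebra proof that the inverse of a strictly ultrametric matrix is a strictly diagonally dominant Stieltjes matrix," *SIAM J. Matrix Anal. Appl.*, vol. 15, no. 1, pp. 107–113, 1994.

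[13] K. Murota, *Discrete Convex Analysis*. Philadelphia, PA: SIAM, 2003.

[14] G. P. Barker and D. Carlson, "Cones of diagonally dominant matrices," *Pacific J. Math.*, vol. 57, no. 1, pp. 15–32, 1975.

[15] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, pp. 165–170, 1990.

[16] K. Menger, "Untersuchungen über allgemeine Metrik," *Math. Ann.*, vol. 100, pp. 75–163, 1928.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.
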